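\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}
\sectionfont{\scshape\centering\fontsize{11}{14}\selectfont}
\subsectionfont{\scshape\fontsize{11}{14}\selectfont}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\title{\large\bf The Moment Problem for Symplectic and Orthogonal Characteristic Polynomials, Discrete Jacobi Ensembles \& L-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjectures of Keating--Snaith and of Gunes predict moments of L-functions for real exponents, although their arithmetic support comes mostly from integer exponents. We determine, in the random matrix model, how much the integer moments say about the others. Among all laws on $Sp(2N)$ or $SO(2N)$ whose shifted moments up to order $m$ are those of Haar measure, the non-integer moments of the central value, of positive order below $m+1$, are extremised by a discrete Jacobi ensemble. When $m/N$ tends to a positive constant, their range converges to a non-degenerate interval whose endpoints are explicit Fredholm determinants. Joint moments with the second derivative, with non-negative exponents that are not both integers, are asymptotically determined if and only if $m/N\to\infty$. For even $m$ we also find the largest possible probability of a central zero. Finally, assuming the Riemann Hypothesis, we prove that a quantitative form of the Alternative Hypothesis contradicts the Keating--Snaith conjecture for $\zeta$ at every sufficiently small positive exponent.
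\end{abstract}

\tableofcontents

\section{Motivation}
Let $U$ belong to $Sp(2N)$ or $SO(2N)$ and have eigenvalues $e^{\pm i\theta_1},\ldots,e^{\pm i\theta_N}$, where $\theta_j\in[0,\pi]$. In terms of the points $x_j=\sin^2(\theta_j/2)\in[0,1]$, its characteristic polynomial is
\begin{equation}\label{eq:psi}
\psi_U(\theta)=\det(I-e^{-i\theta}U)=e^{-iN\theta}\prod_{j=1}^N4\left(x_j-\sin^2\tfrac{\theta}{2}\right).
\end{equation}
For an arbitrary probability law $\mu$ of these points and $0\le h\le s$, consider
\begin{equation*}
\mathfrak{L}_\mu(s,h)=\E_\mu\left[|\psi_U(0)|^{s-h}\,|\psi_U''(0)|^h\right].
\end{equation*}
When $\mu$ comes from Haar measure we write $\E_N$ and $\mathfrak{L}_N(s,h)$. This paper studies which values $\mathfrak{L}_\mu(s,h)$ can take when the integer moments of $\psi_U$ under $\mu$ are those of Haar measure.

\subsection{Random Matrix Theory \& L-functions}
Keating and Snaith \cite{KS1,KS2} computed the Haar moments of characteristic polynomials for real exponents and conjectured that they describe the moments of L-functions. Gunes \cite{Gunes} found the asymptotics of $\mathfrak{L}_N(s,h)$ over $Sp(2N)$ by passing to a Jacobi ensemble. He made the corresponding conjecture for $L(\frac12,\chi_d)$ and $L''(\frac12,\chi_d)$, again for real exponents. Higher derivatives and $SO(2N)$ have since been treated in \cite{AGKW,ABKSW}.

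On the arithmetic side, the standard methods and the recipe of \cite{CFKRS} concern a product of a whole number of L-values, possibly multiplied by a Dirichlet polynomial. It is therefore natural to ask whether complete information of this kind would settle the conjectures for real exponents.

The question has a precise random matrix form. In the usual heuristic dictionary a conductor $Q$ corresponds to $2N=\log Q$. A Dirichlet polynomial of length $Q^\lambda$ corresponds to a combination of products $\prod_i\operatorname{tr}U^{k_i}$ with $\sum k_i\le2\lambda N$. A moment of fixed order with such a twist is thus the average of an element of $\cP_m$, with $m=2\lambda N+O(1)$, where
\begin{equation*}
\cP_m=\{\text{symmetric polynomials in }x_1,\ldots,x_N\text{ of degree at most }m\text{ in each variable}\}.
\end{equation*}
This is the space of polynomials of total degree at most $m$ in the elementary symmetric functions. By \eqref{eq:psi}, it is spanned by the products of $m$ values of $\psi_U$.

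\begin{defn}
We let $\cM_N(m)$ be the set of laws $\mu$ such that $\E_\mu[F]=\E_N[F]$ for all $F\in\cP_m$. Equivalently, all shifted moments of $\psi_U$ of order at most $m$ agree with those of Haar measure.
\end{defn}

The closest earlier work concerns $U(N)$ and the Alternative Hypothesis, according to which the gaps between zeros of $\zeta$ are multiples of half the mean spacing. Tao \cite{Tao} and Lagarias and Rodgers \cite{LR} constructed lattice models for this hypothesis. Tao observed that his model reproduces the unitary moments up to a high integer order, and Rodgers and Vallabhaneni \cite{RV} computed all of its integer moments and ratios. We will see that non-integer moments do distinguish the symplectic and orthogonal lattice models from Haar measure, and that these models are extremal.

\subsection{Main Results}
Put $\alpha=\frac12$ for $Sp(2N)$ and $\alpha=-\frac12$ for $SO(2N)$. Theorems \ref{thm:exact}--\ref{thm:joint} hold for both groups. For a measure $\omega$ on $[0,1]$, the \emph{ensemble with weight $\omega$} is the probability measure proportional to
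\begin{equation*}
\prod_{1\le i<j\le N}(x_i-x_j)^2\prod_{j=1}^N\omega(dx_j).
\end{equation*}
The weight $w^{(a,b)}(x)=x^a(1-x)^b$ gives the Jacobi ensemble, whose expectation we denote by $\E_N^{(a,b)}$. Weyl's integration formula says that $\E_N=\E_N^{(\alpha,\alpha)}$.

\begin{defn}
Let $m\ge1$, $n=\lfloor m/2\rfloor$ and $M=N+n$. The discrete Jacobi ensemble $\mu_{N,m}$ is the ensemble whose weight is the following $M$-point quadrature rule for $w^{(\alpha,\alpha)}$: the Gauss rule if $m$ is odd, and the Gauss--Radau rule with a node at $0$ if $m$ is even.
\end{defn}

For odd $m$ the eigenangles are confined to the lattice $\pi j/(M+1)$ in the symplectic case and $\pi(j-\frac12)/M$ in the orthogonal case. Our first result is exact for every $N$.

\begin{thm}\label{thm:exact}
Let $N,m\ge1$. Then $\mu_{N,m}\in\cM_N(m)$, and every $\mu\in\cM_N(m)$ has the following properties.
\begin{enumerate}
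\item[(i)] For every non-integer $s$ with $0<s<m+1$,
\begin{equation*}
(-1)^{m+\lfloor s\rfloor}\left(\mathfrak{L}_\mu(s,0)-\mathfrak{L}_{\mu_{N,m}}(s,0)\right)\ge0 .
\end{equation*}
\item[(ii)] If $m$ is odd and $0\le h\le s\le1$, then $\mathfrak{L}_\mu(s,h)\le\mathfrak{L}_{\mu_{N,m}}(s,h)$.
\item[(iii)] If $m$ is even, then
\begin{equation*}
\mu\big(\psi_U(0)=0\big)\le\mu_{N,m}\big(\psi_U(0)=0\big)=
\begin{cases}
\dfrac{N(N+1)(2N+1)}{M(M+1)(2M+1)}&\text{for }Sp(2N),\\[3mm]
\dfrac{2N-1}{2M-1}&\text{for }SO(2N).
\end{cases}
\end{equation*}
\end{enumerate}
\end{thm}

In the limit $N\to\infty$ we obtain the whole range of the non-integer moments. Below, $I_\nu$ and $K_\nu$ are the modified Bessel functions.

\begin{thm}\label{thm:limit}
Let $s>0$ be a non-integer, and let $N\to\infty$ with $m/(2N)\to\lambda\in(0,\infty)$. Then $\{\mathfrak{L}_\mu(s,0)/\mathfrak{L}_N(s,0):\mu\in\cM_N(m)\}$ is an interval whose endpoints converge to
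\begin{equation*}
\det\big(I+\sin(\pi s)\,\mathcal{B}_\alpha\big)\qquad\text{and}\qquad\det\big(I-\sin(\pi s)\,\mathcal{B}_{\alpha+1}\big),
\end{equation*}
where $\mathcal{B}_\nu$ is the operator on $L^2(0,1)$ with kernel
\begin{equation*}
\mathcal{B}_\nu(u,v)=\frac{2\sqrt{uv}}{\pi}\int_0^\infty I_{s+\alpha}(uy)\,I_{s+\alpha}(vy)\,\frac{K_\nu((1+\lambda)y)}{I_\nu((1+\lambda)y)}\,y\,dy .
\end{equation*}
The two limits lie strictly on opposite sides of $1$. As $\lambda\to\infty$, the distance of each from $1$ is asymptotic to a positive multiple of $\lambda^{-2(s+\alpha+1)}$.
\end{thm}

The joint moments with integers $0\le h\le s\le m$ are constant on $\cM_N(m)$. For all other pairs with $0\le h\le s$ there is a sharp threshold.

\begin{thm}\label{thm:joint}
Let $0\le h\le s$, where $s$ and $h$ are not both integers, and let $(m_N)$ be a sequence of positive integers. Then $\mathfrak{L}_{\mu_N}(s,h)\sim\mathfrak{L}_N(s,h)$ holds for every choice of $\mu_N\in\cM_N(m_N)$ if and only if $m_N/N\to\infty$.
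\end{thm}

\begin{rmk}
Through the heuristic dictionary, these theorems say that integer moments with twists of any fixed length $Q^\lambda$ cannot by themselves yield the conjectures of \cite{KS2,Gunes} at any such pair $(s,h)$. Part (iii) of Theorem \ref{thm:exact} gives the limiting non-vanishing proportions $1-(1+\lambda)^{-3}$ and $1-(1+\lambda)^{-1}$. At $\lambda=1$ these are Soundararajan's $7/8$ \cite{Sound} and Iwaniec and Sarnak's $1/2$ \cite{IS}, both obtained from the first two moments. So, in the model, higher moments of fixed order do not improve these proportions.
\end{rmk}

Our last result shows that non-integer moments also detect a lattice of zeros in arithmetic. We treat $\zeta$, for which the lattice hypothesis is classical. Let $d_k(n)$ be the Dirichlet coefficients of $\zeta^k$, let $\mathfrak{a}_k=\prod_p(1-1/p)^{k^2}\sum_{j\ge0}d_k(p^j)^2p^{-j}$, and let $G$ be the Barnes function. The conjecture of \cite{KS1} is that
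\begin{equation*}
\mathfrak{R}_k(T):=\frac{G(1+2k)}{\mathfrak{a}_k\,G(1+k)^2\,T(\log T)^{k^2}}\int_T^{2T}\left|\zeta\left(\tfrac12+it\right)\right|^{2k}dt\xrightarrow{T\to\infty}1 .
\end{equation*}
Let $\gamma_1\le\gamma_2\le\cdots$ be the positive ordinates of the zeros, with multiplicity. We use the following form of the Alternative Hypothesis; see \cite{Baluyot,BH} for other forms.

\medskip\noindent
\textbf{(AH)} \emph{There is $c>0$ such that, for every $\epsilon>0$, the number of $\gamma_j\le T$ for which $(\gamma_{j+1}-\gamma_j)\frac{\log\gamma_j}{2\pi}$ is at distance more than $\epsilon$ from $\{\frac12,1,\frac32,\ldots\}$ is $O_\epsilon(T(\log T)^{1-c})$.}

\begin{thm}\label{thm:zeta}
Assume the Riemann Hypothesis. As $k\to0^+$, both $\liminf_{T}\mathfrak{R}_k(T)$ and $\limsup_{T}\mathfrak{R}_k(T)$ are $1+O(k^2)$. If (AH) also holds, then both are
\begin{equation*}
1-\left(\log\frac{\pi}{2}-\frac{\pi^2}{24}+o(1)\right)k^2,\qquad\text{where }\ \log\frac{\pi}{2}-\frac{\pi^2}{24}=0.0403\ldots
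\end{equation*}
In particular, the Riemann Hypothesis and (AH) together imply that the Keating--Snaith conjecture fails for every sufficiently small $k>0$.
\end{thm}

\section{Proof of Theorem \ref{thm:exact}}
We bound each non-polynomial quantity by an element of $\cP_m$ which agrees with it on the support of $\mu_{N,m}$. In one variable this is the method of Chebyshev and Markov \cite{KN}; see \cite{GM} for its use with Gauss and Radau rules. That Gauss rules lift to exact rules for symmetric polynomials is due to Berens, Schmid and Xu \cite{BSX}.

By \eqref{eq:psi},
\begin{equation}\label{eq:Psi}
\Psi_0:=\psi_U(0)=\prod_{j=1}^N4x_j,\qquad\Psi_2:=|\psi_U''(0)|=\Psi_0\left(N^2+\sum_{j=1}^N\frac{1}{2x_j}\right),
\end{equation}
and both are non-negative elements of $\cP_1$.

\begin{prop}\label{prop:basic}
(a) If $\omega$ and $w^{(\alpha,\alpha)}$ have the same moments up to degree $2N-2+m$, then the ensemble with weight $\omega$ belongs to $\cM_N(m)$ and has the same normalising constant as the Haar ensemble.

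(b) Let $\Xi$ be a set of $N+n$ real numbers. Every real function on the $N$-element subsets of $\Xi$ is the restriction of a real element of $\cP_n$.
\end{prop}
\begin{proof}
For $F\in\cP_m$, the polynomial $F\prod_{i<j}(x_i-x_j)^2$ has degree at most $2N-2+m$ in each variable, which gives (a). For (b), let $H\subset\Xi$ have $n$ elements. Then $\prod_{\xi\in H}\prod_j(x_j-\xi)$ lies in $\cP_n$, is non-zero at $\Xi\setminus H$, and vanishes at every other $N$-element subset.
\end{proof}

\begin{prop}\label{prop:stieltjes}
Let $\eta$ be a compactly supported signed measure on $[0,\infty)$ which annihilates the polynomials of degree at most $d$. Let $r>-1$ be a non-integer such that $x^r$ is $|\eta|$-integrable, and let $p$ be a polynomial with $\lceil r\rceil+\deg p\le d+1$. Then
\begin{equation*}
\int x^rp(x)\,\eta(dx)=-\frac{\sin\pi r}{\pi}\int_0^\infty t^r\,p(-t)\left(\int\frac{\eta(dx)}{x+t}\right)dt .
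\end{equation*}
\end{prop}
\begin{proof}
Write $r=l-\sigma$ with $l=\lceil r\rceil$, so that $x^r=\frac{\sin\pi\sigma}{\pi}\int_0^\infty\frac{x^l}{x+t}\,t^{-\sigma}dt$. The functions $x^lp(x)/(x+t)$ and $(-t)^lp(-t)/(x+t)$ differ by a polynomial in $x$ of degree at most $d$. Now apply Fubini's theorem and $(-1)^l\sin\pi\sigma=-\sin\pi r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The Gauss and Radau rules have positive weights and are exact up to degree $2M-1$ and $2M-2$ respectively. In both cases this degree is $2N-2+m$, so $\mu_{N,m}\in\cM_N(m)$. Write $\E_*$ for expectation under $\mu_{N,m}$.

\textbf{Part (i).} For $t>0$ and any real $F$,
\begin{equation}\label{eq:tangent}
\frac{1}{\Psi_0+t}\ge2F-(\Psi_0+t)F^2,
\end{equation}
with equality where $F=1/(\Psi_0+t)$.

Suppose $m=2n+1$. By Proposition \ref{prop:basic}(b) we may choose $F\in\cP_n$ so that equality holds on the support of $\mu_{N,m}$. The right-hand side of \eqref{eq:tangent} then lies in $\cP_m$, so its two expectations agree. Hence $\E_\mu[(\Psi_0+t)^{-1}]\ge\E_*[(\Psi_0+t)^{-1}]$.

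Suppose $m=2n$. There are $N+n-1$ non-zero nodes, so we may choose $F\in\cP_{n-1}$ giving equality on all configurations of these nodes. Multiply \eqref{eq:tangent} by $\Psi_0$. The right-hand side now lies in $\cP_m$, and equality holds on the whole support of $\mu_{N,m}$. Since $\Psi_0/(\Psi_0+t)=1-t/(\Psi_0+t)$, we obtain $\E_\mu[(\Psi_0+t)^{-1}]\le\E_*[(\Psi_0+t)^{-1}]$.

Let $\eta$ be the law of $\Psi_0$ under $\mu$ minus its law under $\mu_{N,m}$. We have shown that $(-1)^{m+1}\int\eta(dx)/(x+t)\ge0$. Proposition \ref{prop:stieltjes} with $d=m$, $r=s$ and $p=1$ gives (i).

\textbf{Part (ii).} Let $(\ell_i)=(\Psi_0,\Psi_2,1)$ and $(\beta_i)=(s-h,h,1-s)$, and discard the indices with $\beta_i=0$. Since $\sum\beta_i=1$, the Dirichlet integral shows that $\prod\ell_i^{\beta_i}$ is the average of $(\sum u_i/\ell_i)^{-1}$ when $(u_i)$ has the Dirichlet distribution with parameters $(\beta_i)$. Here both expressions are $0$ if some $\ell_i=0$. If $\sum F_i=1$, the Cauchy--Schwarz inequality gives
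\begin{equation*}
\Big(\sum_iu_i/\ell_i\Big)^{-1}\le\sum_i\ell_iF_i^2/u_i,
\end{equation*}
with equality where $(F_i)$ is proportional to $(u_i/\ell_i)$. The $\ell_i$ are positive on the support of $\mu_{N,m}$, so we may choose $F_i\in\cP_n$ with sum $1$ which give equality there. The right-hand side lies in $\cP_m$. Taking expectations and averaging over $(u_i)$ proves (ii).

\textbf{Part (iii).} Choose $F\in\cP_{n-1}$ equal to $1/\Psi_0$ on the configurations of non-zero nodes. Then $\mathbf{1}_{\{\Psi_0=0\}}\le(1-\Psi_0F)^2\in\cP_m$, with equality on the support of $\mu_{N,m}$. This proves the inequality.

Let $p_j$ be the orthonormal polynomials of $w^{(\alpha,\alpha)}$ and let $\omega$ be the Radau rule. Then $p_0,\ldots,p_{M-1}$ is an orthonormal basis of $L^2(\omega)$, so $\omega\{0\}=1/\sum_{j<M}p_j(0)^2$. The ensemble is determinantal, and the node $0$ is occupied with probability $\omega\{0\}\sum_{j<N}p_j(0)^2$. Finally, the $p_j$ are Chebyshev polynomials, and the sequence $p_j(0)^2$ is proportional to $1,4,9,\ldots$ if $\alpha=\frac12$ and to $1,2,2,\ldots$ if $\alpha=-\frac12$.
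\end{proof}

\section{Proof of Theorem \ref{thm:limit}}
We need three standard facts about the orthonormal polynomials $p_j^{(a,b)}$ of $w^{(a,b)}$, for fixed $a,b\ge-\frac12$, normalised to be positive at $0$; see \cite[(4.21.2), Theorems 7.32.2 and 8.1.1]{Szego}. First, $p_j^{(a,b)}(0)\asymp(j+1)^{a+1/2}$ and
\begin{equation}\label{eq:series}
\frac{p_j^{(a,b)}(-t)}{p_j^{(a,b)}(0)}=\sum_{k=0}^jc_k(j,a)\,t^k,\qquad c_k(j,a)=\binom jk\frac{(j+a+b+1)_k}{(a+1)_k}.
\end{equation}
Second, on $(0,1)$,
\begin{equation}\label{eq:szego}
w^{(a,b)}(x)\,p_j^{(a,b)}(x)^2\ll\frac{\min(1,(j+1)^2x)^{a+1/2}}{\sqrt{x(1-x)}}.
\end{equation}
Third, the Mehler--Heine formula holds locally uniformly in $z\in\mathbb{C}$:
\begin{equation}\label{eq:MH}
\frac{1}{\sqrt2\,j^{a+1/2}}\;p_j^{(a,b)}\left(\frac{z^2}{4j^2}\right)\xrightarrow{j\to\infty}(z/2)^{-a}J_a(z).
\end{equation}

Let $\omega$ be the weight of $\mu_{N,m}$. If $\omega$ is the Radau rule, then $x\,\omega(dx)$ is the $(M-1)$-point Gauss rule for $w^{(\alpha+1,\alpha)}$. We can therefore treat both parities together by setting $a=s+\alpha$ and
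\begin{equation*}
(\nu,r,L)=(\alpha,s,M)\ \text{ for odd }m,\qquad(\nu,r,L)=(\alpha+1,s-1,M-1)\ \text{ for even }m .
\end{equation*}
Then $a=\nu+r$ and $L/N\to1+\lambda$. Moreover $x^s\omega=x^r\omega'$, where $\omega'$ is the $L$-point Gauss rule for $w^{(\nu,\alpha)}$. Write $p_j=p_j^{(a,\alpha)}$ and $q=p_L^{(\nu,\alpha)}$.

\begin{prop}\label{prop:det}
For large $N$ we have $\mathfrak{L}_{\mu_{N,m}}(s,0)/\mathfrak{L}_N(s,0)=\det(I+\sin(\pi r)A)$, where, for $0\le i,j<N$,
\begin{equation*}
A_{ij}=\frac1\pi\int_0^\infty t^r\,\frac{p_i(-t)p_j(-t)}{q(-t)^2}\,S(t)\,dt,\qquad S(t)=\int_0^1\frac{q(x)^2w^{(\nu,\alpha)}(x)}{x+t}\,dx .
\end{equation*}
Both $A$ and $I+\sin(\pi r)A$ are positive semidefinite.
\end{prop}
\begin{proof}
By Proposition \ref{prop:basic}(a) and Andr\'eief's identity, the ratio is the determinant of the Gram matrix $\int p_ip_j\,x^r\,d\omega'$. Let $\eta=\omega'-w^{(\nu,\alpha)}dx$. The function $(1-q(x)^2/q(-t)^2)/(x+t)$ is a polynomial of degree $2L-1$, and $q$ vanishes at the nodes of $\omega'$. Hence $\int\eta(dx)/(x+t)=-S(t)$. By Proposition \ref{prop:stieltjes}, the Gram matrix equals $I+\sin(\pi r)A$. Since $S>0$, the matrix $A$ is also a Gram matrix.
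\end{proof}

\begin{prop}\label{prop:kernel}
Let $N\to\infty$ with $m$ of fixed parity. Then $NA_{ij}$ is uniformly bounded, and $NA_{\lfloor uN\rfloor,\lfloor vN\rfloor}\to\mathcal{B}_\nu(u,v)$ for $u,v\in(0,1)$.
\end{prop}
\begin{proof}
We substitute $t=y^2/(4N^2)$ and apply dominated convergence.

\textbf{Step 1: the limit of the integrand.} Put $y'=(1+\lambda)y$. For $i=\lfloor uN\rfloor$, formula \eqref{eq:MH} gives
\begin{equation*}
p_i(-t)\sim\sqrt{2uN}\,t^{-a/2}I_a(uy),\qquad q(-t)^2\sim2L\,t^{-\nu}I_\nu(y')^2 .
\end{equation*}
In $S(t)$ the range $x\ge\frac12$ contributes $O(1)$. On the remaining range we substitute $x=z^2/(4L^2)$ and use \eqref{eq:MH}, with \eqref{eq:szego} as a dominating bound. Together with \cite[6.535]{GR}, this gives
\begin{equation*}
S(t)\sim4L\int_0^\infty\frac{zJ_\nu(z)^2}{z^2+y'^2}\,dz=4L\,I_\nu(y')K_\nu(y').
\end{equation*}
Since $dt=y\,dy/(2N^2)$ and $a=\nu+r$, the integrand of $NA_{ij}$ converges to that of $\mathcal{B}_\nu(u,v)$.

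\textbf{Step 2: domination.} Let $k\le j<N$ and fix an integer $l\ge0$. Since $\nu-a<1$ and $L-N\gg N$, the formula in \eqref{eq:series} gives
\begin{equation*}
c_k(j,a)\ll(k+1)(N/L)^k\,c_k(L,\nu),\qquad N^{2l}c_k(L,\nu)\ll_l(k+1)^{2l}c_{k+l}(L,\nu).
\end{equation*}
Thus $N^{2l}c_k(j,a)\ll_lc_{k+l}(L,\nu)$. Summing against $t^k$ yields, for every $l$ and all $y>0$,
\begin{equation*}
\frac{p_j(-t)}{p_j(0)}\ll_l(1+y)^{-l}\,\frac{q(-t)}{q(0)} .
\end{equation*}
Since $p_j(0)/q(0)\ll N^r$, the integrand of $NA_{ij}$ is $\ll y^{2r+1}(1+y)^{-2l}S(t)/N$. By \eqref{eq:szego} we always have $S(t)\ll N/y$, which suffices for odd $m$ because then $r>0$. For even $m$ we have $\nu\ge\frac12$, so \eqref{eq:szego} gives $S(t)\ll N$, which suffices because $r>-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $R_m=\mathfrak{L}_{\mu_{N,m}}(s,0)/\mathfrak{L}_N(s,0)$. The set of ratios is an interval because $\cM_N(m)$ is convex. Since $\cM_N(m+1)\subset\cM_N(m)\subset\cM_N(m-1)$, this interval contains $R_m$ and $R_{m+1}$. By Theorem \ref{thm:exact}(i), it lies between $R_{m-1}$ and $R_m$. So it suffices to find the limit of $R_m$ along each parity.

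Expand the determinant in Proposition \ref{prop:det} into principal minors. By Proposition \ref{prop:kernel} and Hadamard's inequality, this expansion converges to the Fredholm series of $\det(I+\sin(\pi r)\mathcal{B}_\nu)$. These are the two stated limits.

Put $\kappa=\sin(\pi r)\int_0^1\mathcal{B}_\nu(u,u)\,du$. This number is non-zero and has opposite signs for the two parities. The eigenvalues of $\sin(\pi r)A$ are of one sign and are at least $-1$, so in the limit
\begin{equation*}
1+\kappa\le\det(I+\sin(\pi r)\mathcal{B}_\nu)\le e^\kappa .
\end{equation*}
Hence the limits lie strictly on opposite sides of $1$. Rescaling $y$ by $1+\lambda$ and using $I_a(y)\sim(y/2)^a/\Gamma(a+1)$ at $0$ shows that $|\kappa|$ is asymptotic to a positive multiple of $\lambda^{-2a-2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:joint}}
Put $a=s+\alpha$, $z_j=N^2x_j$ and $Y=1+\sum_j1/(2z_j)$. As in \cite{Gunes}, we absorb $\Psi_0^s$ into the Jacobi weight, so that by \eqref{eq:Psi}
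\begin{equation*}
\mathfrak{L}_N(s,h)=N^{2h}\,\mathfrak{L}_N(s,0)\,\E_N^{(a,\alpha)}[Y^h].
\end{equation*}
By \eqref{eq:szego}, the one-point density of this ensemble in the variable $y=N\theta$ is $\ll\min(1,y)^{2a+1}$. Hadamard's inequality for the correlation functions then gives, for any function $e\ge0$,
\begin{equation}\label{eq:mult}
\E_N^{(a,\alpha)}\Big[\prod_j\big(1+e(N\theta_j)\big)\Big]\le\exp\left(C\int_0^{\pi N}e(y)\min(1,y)^{2a+1}dy\right).
\end{equation}
In particular, for fixed $R>0$,
\begin{equation}\label{eq:UI}
\E_N^{(a,\alpha)}\Big[\prod_j(1+R/z_j)^\beta\Big]=O(1)\qquad\text{whenever }0\le\beta<a+1 .
\end{equation}
Note that $a+1\ge s+\frac12$ and $1\le Y\le\prod_j(1+1/(2z_j))$.

\begin{prop}\label{prop:sandwich}
Let $g\in C^\infty[0,\infty)$ satisfy $0\le g(z)\le(z+\frac12)^s$ and $g^{(l)}(z)\ll_l(1+z)^{s-l}$ for all $l$. Put $f(x)=N^{-2s}g(N^2x)$. If $m\ge N$ and $\mu\in\cM_N(m)$, then
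\begin{equation*}
\E_\mu\Big[\prod_jf(x_j)\Big]-\E_N\Big[\prod_jf(x_j)\Big]\ll_g\frac Nm\,\E_N\Big[\prod_jx_j^s\Big].
\end{equation*}
\end{prop}
\begin{proof}
Regard $f$ as an even periodic function of $\theta$, and fix an integer $l\ge2s+2$. On $[-\pi,\pi]$ its $l$-th derivative is $\ll N^{l-2s}(1+N|\theta|)^{2s-l}$. Let $\chi$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Then $P=\int f(\theta-v/m)\chi(v)\,dv$ is a polynomial in $x$ of degree at most $m$. Taylor's theorem gives $|f-P|\ll(N/m)N^{-2s}(1+N^2x)^{-1}$.

With $T_N$ the Chebyshev polynomial, define
\begin{equation*}
V(x)=\frac{N^{-2s}}{1+N^2x}\left(1-\frac{T_N(1-2x)}{T_N(1+2N^{-2})}\right).
\end{equation*}
This is a polynomial of degree $N-1$, and the bracket lies in $[\frac23,\frac43]$ for $x\in[0,1]$. So for some $\epsilon\ll N/m$ the polynomial $P^+=P+\epsilon V$ satisfies $f\le P^+\le f+2\epsilon V$. By telescoping,
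\begin{equation*}
0\le\prod_jP^+(x_j)-\prod_jf(x_j)\le2\epsilon\prod_j(P^++V)(x_j).
\end{equation*}
The first and last products lie in $\cP_m$, so their $\mu$-averages are Haar averages. With $z=N^2x$ we have $(P^++V)/x^s\le(1+\frac{1}{2z})^s+Cz^{-s}(1+z)^{-1}$. By \eqref{eq:mult}, the Haar average of the last product is $\ll\E_N[\prod_jx_j^s]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
\textbf{Sufficiency.} Let $m_N/N\to\infty$, and put
\begin{equation*}
Z=4^{-Ns}N^{-2h}\Psi_0^{s-h}\Psi_2^h,\qquad B=\prod_j\Big(x_j+\frac{1}{2N^2}\Big)^s,\qquad D_N=\E_N\Big[\prod_jx_j^s\Big].
\end{equation*}
Then $Z\le B$ and $D_N\le\E_N[Z]$. For $t>0$ we have $0\le Z-Ze^{-tY}\le B(1-e^{-tY})$. Apply Proposition \ref{prop:sandwich} to $(z+\frac12)^s$ and $(z+\frac12)^se^{-t/(2z)}$, and then use $1-e^{-tY}\le(tY)^{1/4}$ and \eqref{eq:UI}. This shows that, under both $\mu_N$ and Haar measure, $B$ has mean $O(D_N)$ and $B(1-e^{-tY})$ has mean $(O(t^{1/4})+o(1))D_N$.

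Next, $Ze^{-tY}=Y^he^{-tY}\prod_jx_j^s$. By Weierstrass' theorem, $Y^he^{-tY}$ is a uniform limit on $[1,\infty]$ of linear combinations of the functions $e^{-kY}$ with $k\ge1$. Proposition \ref{prop:sandwich}, applied to $z^se^{-k/(2z)}$, therefore shows that the two means of $Ze^{-tY}$ differ by $o(D_N)$. Letting $t\to0$ gives $\E_{\mu_N}[Z]\sim\E_N[Z]$.

\textbf{Necessity.} The case $h=0$ follows from Theorem \ref{thm:limit}, so let $h>0$. Suppose that the asymptotic formula holds for every choice of $\mu_N$, and that $m_N\le CN$ along a subsequence. Let $\mathbb{Q}_N$ be the Jacobi ensemble with parameters $(a,\alpha)$, reweighted by $Y^h$. By \eqref{eq:UI}, its density with respect to that ensemble is bounded in $L^p$ for some $p>1$. So, by \eqref{eq:mult} and H\"older's inequality, the $\mathbb{Q}_N$-expected number of points $N\theta_j$ in a unit interval is bounded.

\textbf{Step 1: the one-point density.} In the variable $z=N^2x$, the one-point density of $\mathbb{Q}_N$ is $b_Nz^{\alpha+s-h}(1-x)^\alpha g_N(z)$, where
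\begin{equation*}
g_N(z)=\E_{N-1}^{(a+2,\alpha)}\left[\Pi(z)^2\left(\tfrac12+zY'\right)^h\right],\quad\Pi(z)=\prod_{j<N}\Big(1-\frac{z}{z_j}\Big),\quad Y'=1+\sum_{j<N}\frac{1}{2z_j}.
\end{equation*}
Comparison with the unweighted density as $z\to0$ gives
\begin{equation*}
b_N=\frac{N^{-2a-2}\sum_{j<N}p_j^{(a,\alpha)}(0)^2}{\E_N^{(a,\alpha)}[Y^h]}\asymp1 .
\end{equation*}
By \eqref{eq:UI} with $a+2$ in place of $a$, the pair $(\Pi,Y')$ is tight, and the integrand in $g_N$ is uniformly integrable, locally uniformly in $z$. Passing to a further subsequence, the density in the variable $y=N\theta$ converges locally uniformly to
\begin{equation*}
\varrho(y)=b\,z^{\alpha+\frac12}\,z^{s-h}\,\E\left[\Pi(z)^2\left(\tfrac12+zY'\right)^h\right],\qquad z=y^2/4 .
\end{equation*}
Here $b>0$, $1\le Y'<\infty$, and $\Pi$ is a random entire function with $\Pi(-t)\ge1$ for $t>0$. With principal branches, the right-hand side is holomorphic in $\Im z>0$ and continuous in $\Im z\ge0$.

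\textbf{Step 2: $\varrho$ is entire.} Let $\varphi$ be real and even, with $\widehat\varphi\in C_c^\infty$ supported in $|u|>C+3$. Then $\varphi_N(\theta)=\sum_{k\in\mathbb{Z}}\varphi(N(\theta+2\pi k))$ is a cosine polynomial all of whose frequencies exceed $(C+3)N$. The Haar weight is proportional to $\sin^{2\alpha+1}\theta\,d\theta$. So Proposition \ref{prop:basic}(a) applies to $(1+\epsilon\varphi_N)w^{(\alpha,\alpha)}$ for small $\epsilon$, and produces $\mu_N\in\cM_N(m_N)$ with
\begin{equation*}
\frac{\mathfrak{L}_{\mu_N}(s,h)}{\mathfrak{L}_N(s,h)}=\E_{\mathbb{Q}_N}\Big[\prod_j\big(1+\epsilon\varphi_N(\theta_j)\big)\Big]=1+\epsilon\int_0^\infty\varphi(y)\varrho(y)\,dy+O(\epsilon^2)+o(1).
\end{equation*}
The error is bounded using \eqref{eq:mult} and H\"older's inequality. Our assumption forces the integral to vanish for every such $\varphi$. Thus the tempered function $\varrho(|y|)$ has compactly supported Fourier transform. It is therefore an even entire function of $y$, that is, an entire function of $z$ which is real on the real axis.

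\textbf{Step 3: the negative axis.} Since $\alpha+\frac12$ is an integer, taking imaginary parts at $z=-t$ gives, for all $t>0$,
\begin{equation*}
\sin(\pi(s-h))\,\E\left[\Pi(-t)^2\left(\tfrac12-tY'\right)_+^h\right]+\sin(\pi s)\,\E\left[\Pi(-t)^2\left(tY'-\tfrac12\right)_+^h\right]=0 .
\end{equation*}
At $t=1$ only the second expectation is non-zero, so $s$ is an integer. For small $t$ the first expectation is positive, so $s-h$ is an integer too. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:zeta}}
We write the $2k$-th moment as the total mass of a spectral measure. Its low frequencies give the lower bound of Conrey and Ghosh \cite{CG}. As $k\to0$, its high frequencies are governed by a pair correlation of zeros, in the same way as the second moment of $S(t)$ in Goldston's work \cite{Goldston}. The initial majorisation adapts an idea of Heath-Brown \cite{HB}.

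Assume the Riemann Hypothesis. Let $\E$ be the average over $t\in[T,2T]$, and put $\cL=\log T$, $u_n=\log n/\cL$ and $x_\gamma=(\gamma-t)\cL$. For $\Re z\ge0$ set
\begin{equation*}
\ell(z)=\log\zeta\left(\tfrac12+it+z/\cL\right),\qquad f(z)=e^{k\ell(z)},\qquad\cA=\frac{\mathfrak{a}_k\cL^{k^2}}{\Gamma(1+k^2)} .
\end{equation*}
It is standard that $\sum_{n\le T^u}d_k(n)^2/n\sim\cA u^{k^2}$ for $u>0$. The Taylor series of $\Gamma$ and $G$ give
\begin{equation}\label{eq:ratio}
\mathfrak{R}_k(T)=\big(1-k^2+O(k^3)\big)\,\E|f(0)|^2/\cA .
\end{equation}
Throughout, $k$ is small and $T$ is large in terms of $k$. Implied constants do not depend on $k$.

Replacing $z$ by $z+i\tau$ amounts to replacing $t$ by $t+\tau/\cL$. By the Lindel\"of bound, all quantities that we average have integral $O(T^\epsilon)$ over unit intervals of $t$. A shift with $|\tau|\le\sqrt T$ therefore changes their means by $o(1)$.

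The Hadamard product gives, for bounded $\Re z,\Re z'$ and $|\Im z|,|\Im z'|\le\sqrt T$,
\begin{equation}\label{eq:had}
\begin{split}
\Re\,\ell'(z)&=\sum_\gamma\Re\frac{1}{z-ix_\gamma}-\frac12+o(1),\\
\ell'(z)-\ell'(z')&=\sum_\gamma\left(\frac{1}{z-ix_\gamma}-\frac{1}{z'-ix_\gamma}\right)+o(1).
\end{split}
\end{equation}
In particular $|f(z)|\le e^{k\sigma}|f(z+\sigma)|$ for fixed $\sigma>0$. Define
\begin{equation*}
\cN=1+|\ell'(16)|,\qquad W=1+\int_{\mathbb{R}}\frac{|\zeta(\frac12+it+i\tau/\cL)|^{2k}}{(1+\tau^2)^5}\,d\tau .
\end{equation*}
By \eqref{eq:had}, $\sum_\gamma(1+x_\gamma^2)^{-1}\ll\cN$, and a shift by $\tau$ changes $\cN$ by a factor $O(1+\tau^2)$. A bounded shift changes $W$ by a bounded factor. Selberg's inequality \cite[\S14.21]{Titchmarsh}, with parameter $x=T^{1/16}$, states that
\begin{equation}\label{eq:selberg}
\cN\ll1+|\Sigma|,\qquad\Sigma=\frac{1}{\cL}\sum_{n\le T^{1/8}}\frac{b_n\Lambda(n)}{n^{1/2+it}},
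\end{equation}
for certain $b_n\in[0,1]$ which do not depend on $t$.

\begin{prop}\label{prop:majorant}
Fix $R\ge1$, and let $z,z'$ lie in the half-disc $\{\Re z\ge0,\ |z|\le R\}$. Then
\begin{equation*}
|f(z)|^2\ll_RW,\qquad\E[W\cN^4]\ll\cA,\qquad\E\big[W|\ell(z)-\ell(z')|^4\big]\ll_R\big(|z-z'|+o(1)\big)\cA .
\end{equation*}
\end{prop}
\begin{proof}
All contours are taken in $|\Im z|\le\sqrt T$, and their horizontal sides contribute $o(1)$. For $\Re z\ge1$, the first bound follows from Cauchy's formula for $f(z)/(1+z)^6$ along the imaginary axis and the Cauchy--Schwarz inequality. For $\Re z<1$ we use $|f(z)|\le e^k|f(z+1)|$.

For the second bound, let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$, with values in $[0,1]$. Fix $\sigma\ge1$ and put
\begin{equation*}
D=\sum_n\frac{d_k(n)e^{-\sigma u_n}\chi(u_n)}{n^{1/2+it}},\qquad H(z)=\frac{1}{z-\sigma}\int\chi'(u)e^{(z-\sigma)u}du .
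\end{equation*}
Moving the contour to $\Re z=\cL$ shows that
\begin{equation*}
\frac{1}{2\pi}\int_{|\tau|\le\sqrt T}f(i\tau)H(i\tau)\,d\tau=f(\sigma)-D+o(1).
\end{equation*}
Integration by parts gives $H(i\tau)\ll e^{-\sigma/8}(1+|\tau|)^{-10}$. Hence, if $k\le1/\sigma$,
\begin{equation*}
|f(0)|^2\ll|f(\sigma)|^2\ll|D|^2+e^{-\sigma/4}W
\end{equation*}
with absolute constants. Shifting $t$ in the integral that defines $W$, we obtain
\begin{equation*}
\E[W\cN^4]\ll\E\big[(1+|f(0)|^2)\cN^4\big]\ll\E\big[(1+|D|^2)\cN^4\big]+e^{-\sigma/4}\,\E[W\cN^4].
\end{equation*}
We take $\sigma$ to be a large absolute constant and absorb the last term. The polynomial $D\Sigma^2$ has length at most $\sqrt T$. By Cauchy--Schwarz, $(d_k*\Lambda*\Lambda)(n)^2\le(\log n)^2(d_k^2*\Lambda*\Lambda)(n)$. The mean value theorem for Dirichlet polynomials now gives $\E|D\Sigma^2|^2\ll\cA$, and in the same way $\E|D|^2\ll\cA$ and $\E|\Sigma|^4\ll1$. With \eqref{eq:selberg}, this proves the second bound.

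For the third, integrating \eqref{eq:had} gives
\begin{equation*}
\ell(z)-\ell(z')=\sum_{|x_\gamma|\le2R}\log\frac{z-ix_\gamma}{z'-ix_\gamma}+O_R\big(|z-z'|\,\cN\big).
\end{equation*}
There are $O_R(\cN)$ terms. By scaling, each has norm $\ll|z-z'|^{1/4}$ in $L^4(dx_\gamma)$. We average over shifts $\tau\in[0,1]$, which change $W$ and $\cN$ by bounded factors, and apply Minkowski's inequality and the second bound.
\end{proof}

\begin{prop}\label{prop:spectral}
Every sequence $T\to\infty$ has a subsequence along which
\begin{equation*}
\frac{1}{\cA}\,\E\big[f(z)\overline{f(z')}\big]\longrightarrow\int_{[0,\infty)}e^{-u(z+\overline{z'})}\,\mathfrak{m}_k(du)\qquad(\Re z,\Re z'\ge0),
\end{equation*}
for a finite positive measure $\mathfrak{m}_k$. On $[0,1)$ we have $\mathfrak{m}_k(du)=k^2u^{k^2-1}du$, and $\mathfrak{m}_k[v,\infty)\ll k^2v^{-1/2}$ for $v\ge1$.
\end{prop}
\begin{proof}
We have $|f(z)-f(z')|\ll_Rk\sqrt W\,|\ell(z)-\ell(z')|$, so Proposition \ref{prop:majorant} gives
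\begin{equation}\label{eq:cont}
\E|f(z)-f(z')|^2\ll_Rk^2\big(|z-z'|^{1/2}+o(1)\big)\cA .
\end{equation}
Hence a subsequence converges to a continuous limit, holomorphic in $z$ and in $\overline{z'}$. On the imaginary axis the limit is positive definite and invariant under shifts. By Bochner's theorem it is the Fourier transform of a finite positive measure $\mathfrak{m}_k$ on $\mathbb{R}$.

For $\varphi\in C_c^\infty(-\infty,1)$, moving the contour to $\Re z=\cL$ gives
\begin{equation*}
\frac{1}{2\pi}\int_{|\tau|\le\sqrt T}f(i\tau)\left(\int\varphi(u)e^{iu\tau}du\right)d\tau=\sum_n\frac{d_k(n)\varphi(u_n)}{n^{1/2+it}}+o(1).
\end{equation*}
Taking mean squares, we get $\int|\varphi|^2d\mathfrak{m}_k=\int_0^1|\varphi|^2\,d(u^{k^2})$. This identifies $\mathfrak{m}_k$ on $(-\infty,1)$. The formula for general $z,z'$ follows because both sides have the same boundary values.

Finally, \eqref{eq:cont} gives $\int(1-\cos u\tau)\,\mathfrak{m}_k(du)\ll k^2\tau^{1/2}$ for $0\le\tau\le2$. Averaging over $\tau\in[0,2/v]$ proves the tail bound.
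\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeta}]
By Proposition \ref{prop:spectral}, every limit point of $\E|f(0)|^2/\cA$ has the form $1+\mathfrak{m}_k[1,\infty)=1+O(k^2)$. With \eqref{eq:ratio}, this proves the first assertion.

Now take any sequence $k\to0$, and any limit point for each $k$. Below, limits are taken first in $T$ and then in $k$, along subsequences. The measures $k^{-2}\mathfrak{m}_k$ are bounded and tight on $[1,\infty)$. We may thus assume that they converge on $(0,\infty)$ to a measure $u^{-2}F(du)$, with
\begin{equation}\label{eq:F}
F(du)=u\,du\ \text{ on }(0,1),\qquad k^{-2}\mathfrak{m}_k[1,\infty)\longrightarrow\int_{[1,\infty)}\frac{F(du)}{u^2}.
\end{equation}

\textbf{Step 1: a stationary limit.} Write $\langle X\rangle=\E[|f(0)|^2X]/\cA$, so that $\langle1\rangle\to1$. Suppose that $\E[W|X|^2]\ll\cA$. By Proposition \ref{prop:majorant} and Cauchy--Schwarz, replacing the weight $|f(0)|^2$ by $|f(i\tau)|^2$ changes $\langle X\rangle$ by $O_\tau(k)$. The limits of such averages are therefore invariant under shifts. In particular, under this weight the points $x_\gamma$ converge to a stationary point process. The number $n(\tau)$ of points in $(0,\tau]$ is $O_\tau(\cN)$, so its first two moments converge.

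\textbf{Step 2: the number variance.} Put $\Delta(z)=\ell(z+i\tau)-\ell(z)$. By Taylor's theorem and Proposition \ref{prop:majorant}, the mean square of $f(z+i\tau)-f(z)-kf(0)\Delta(z)$ is $O_{z,\tau}(k^4\cA)$. Hence
\begin{equation}\label{eq:variance}
\lim\,\langle|\Delta(z)|^2\rangle=2\int_0^\infty e^{-2u\Re z}(1-\cos u\tau)\,\frac{F(du)}{u^2}.
\end{equation}
For $j=1,2$, the function $\lim\langle\Delta(z)^j\rangle$ is holomorphic in $\Re z>0$. It is continuous up to the boundary by Proposition \ref{prop:majorant}. By Step 1 it does not depend on $\Im z$, so it is constant. By \eqref{eq:variance} it tends to $0$ as $\Re z\to\infty$, so it vanishes.

It follows that $\Im\Delta(0)$ has limiting mean $0$ and limiting mean square $\frac12\lim\langle|\Delta(0)|^2\rangle$. The Riemann--von Mangoldt formula gives $\Im\Delta(0)=\pi n(\tau)-\tau/2+o(1)$. So the limiting process has intensity $1/(2\pi)$, and
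\begin{equation}\label{eq:second}
\lim\,\langle n(\tau)^2\rangle=\frac{\tau^2}{4\pi^2}+\frac{1}{\pi^2}\int_0^\infty(1-\cos u\tau)\,\frac{F(du)}{u^2}.
\end{equation}

\textbf{Step 3: the lattice.} Assume (AH), and fix $R$ and $\epsilon$. The $t$ that lie within $R/\cL$ of an exceptional zero form a proportion $O(\cL^{-c})$ of $[T,2T]$. Proposition \ref{prop:majorant}, with $2k$ in place of $k$, gives $\E|f(0)|^4\ll\cL^{4k^2}$. By Cauchy--Schwarz, these $t$ have weight $O(\cL^{k^2-c/2})$, which tends to $0$ for small $k$.

The limiting process is therefore simple, and all its differences lie in $\pi\mathbb{Z}$. By stationarity, for some $c_j=c_{-j}\ge0$,
\begin{equation*}
\lim\,\langle n(\tau)^2\rangle=\sum_{j\in\mathbb{Z}}c_j\,(\tau-\pi|j|)_+,\qquad c_0=\frac{1}{2\pi}.
\end{equation*}
Extend this formula and \eqref{eq:second} evenly in $\tau$, differentiate twice as tempered distributions, and take Fourier transforms. The result is
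\begin{equation*}
\delta_0+F(du)+F(-du)=2\pi\sum_{j\in\mathbb{Z}}c_je^{i\pi ju}\,du .
\end{equation*}
The left-hand side thus has period $2$ and mass $2$ in each period. By \eqref{eq:F} it already has mass $2$ on $(-1,1)$, so it has no atom at $1$. We conclude that
\begin{equation*}
F(du)=\operatorname{dist}(u,2\mathbb{Z})\,du+\sum_{j\ge1}\delta_{2j},
\end{equation*}
which is the familiar form factor of the Alternative Hypothesis \cite{Baluyot}. By Wallis' product,
\begin{align*}
\int_{[1,\infty)}\frac{F(du)}{u^2}&=\sum_{j\ge1}\left(\frac{1}{2j-1}-\frac{1}{2j+1}+\log\Big(1-\frac{1}{4j^2}\Big)+\frac{1}{4j^2}\right)\\
&=1-\log\frac{\pi}{2}+\frac{\pi^2}{24}.
\end{align*}
This value does not depend on the subsequences chosen. Combining it with \eqref{eq:F} and \eqref{eq:ratio} completes the proof.
\end{proof}

\end{document}
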